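# ALMOST SURE CONVERGENCE OF A VISCOSITY METHOD FOR ERGODIC FAMILIES OF MINIMIZATION, EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramatebele, Sangago and Tufa proved that a viscosity method in Hilbert space converges strongly to a common solution of a minimization problem, a generalized equilibrium problem and a fixed point problem. We let the three problems change at every step along a stationary ergodic process, and we allow arbitrary nonexpansive mappings. In place of a common solution we assume an integrable stationary orbit, which always exists when the constraint set is bounded. Under the original conditions on the viscosity weights $\beta_n$, the iterates approach in mean one such orbit, characterized by a variational inequality. If the weights are also nonincreasing, almost sure norm convergence holds for all these problems exactly when $\beta_n=O(1/n)$. For independent, identically distributed averaged steps on a bounded set, the exact condition becomes $\beta_n\log n\to0$. Removing independence, boundedness or averagedness brings it back to $O(1/n)$. The theorem of Ramatebele, Sangago and Tufa is recovered as a deterministic special case.

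**Keywords:** viscosity approximation; generalized equilibrium problem; random nonexpansive mapping; pointwise ergodic theorem.

**2020 AMS Subject Classification:** 47H09, 47J25, 47H40, 37A30.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to H$ with Lipschitz constant $k$ is *nonexpansive* when $k=1$ and a *$k$-contraction* when $k<1$. It is *averaged* if, for some $c>0$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).\tag{1.1}$$

A nonexpansive mapping $S:C\to C$ with nonempty fixed point set $\operatorname{Fix}(S)$ is *directed* if $\|Sx-p\|^2\le\|x-p\|^2-\|x-Sx\|^2$ for $x\in C$ and $p\in\operatorname{Fix}(S)$. A mapping $B:C\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for $x,y\in C$.

Two problems will accompany the fixed point problem for $S$. The generalized equilibrium problem for $\phi:C\times C\to\mathbb R$ and $B$ has the solution set

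$$EP(\phi,B)=\{z\in C:\ \phi(z,y)+\langle Bz,y-z\rangle\ge0\text{ for all }y\in C\}.$$

The minimization problem for a convex function $g$ has the solution set $U=\operatorname{argmin}_C g$.

In 1992, Wittmann [19] proved strong convergence of $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n$ for constant $f$ and a nonexpansive $T$ with a fixed point, under the conditions

$$\beta_n\in(0,1],\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\sum_n|\beta_{n+1}-\beta_n|<\infty.\tag{1.2}$$

Moudafi [14] replaced the constant by a contraction, and Xu [20] showed that (1.2) still suffices. Tian and Liu [18], Yazdi [21] and Sangago et al. [16] then combined this viscosity method with equilibrium and gradient-projection steps.

In 2026, Ramatebele, Sangago and Tufa [15] studied the scheme

$$\begin{cases}\phi(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle+\langle y-z_n,Bx_n\rangle\ge0\quad(y\in C),\\ w_n=\alpha_nx_n+(1-\alpha_n)P_C(z_n-\lambda_n\nabla g(z_n)),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Sw_n.\end{cases}\tag{1.3}$$

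Here $\phi$ satisfies Condition A of Section 2, $B$ is $\nu$-ism, $\nabla g$ is $L$-Lipschitz, $f$ is a contraction, and $P_C$ is the metric projection.

**Theorem 1.1** ([15, Theorem 3.1]). *Let $S$ be directed nonexpansive and $\Sigma=U\cap EP(\phi,B)\cap\operatorname{Fix}(S)\ne\emptyset$. Let $\{\alpha_n\}$ and $\{\beta_n\}$ both satisfy (1.2). Let $\{r_n\}\subset[a,b]\subset(0,2\nu)$ and $\{\lambda_n\}\subset(0,2/L)$ have bounded variation, with $\lambda_n\to2/L$. Then $x_n,z_n,w_n$ converge strongly to the point $q=P_\Sigma f(q)$.*

Several results allow the mappings to change with $n$. In 1996, Bauschke [3] treated cyclic families with a common fixed point. In 2014, Aoyama and Kohsaka [2] treated strongly quasinonexpansive sequences $\{T_n\}$ with a common fixed point, without the last condition in (1.2). They require weak cluster points of bounded sequences with $x_n-T_nx_n\to0$ to be common fixed points, which generally fails when different problems are sampled in turn.

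For independently sampled families, Combettes and Madariaga [10] obtain almost sure weak convergence to a common fixed point, and strong convergence under additional assumptions. When no common fixed point exists, Hermer, Luke and Sturm [12] take invariant measures as solutions. They prove convergence in distribution for averaged mappings in Euclidean space. For linear contractions along an ergodic process there is the random ergodic theorem of Beck and Schwartz [5].

Our aim is a pointwise ergodic theorem for the nonlinear scheme (1.3) in an arbitrary Hilbert space. We draw $\phi,B,g,S$ and the step sizes from a stationary ergodic process. Without a common solution, the limit is a stationary orbit, the random counterpart of a limit cycle. Theorem 3.2 proves convergence to such an orbit whenever an integrable one exists. Theorem 3.3 treats consistent problems and contains Theorem 1.1. Theorem 3.5 shows that our conditions for almost sure convergence are necessary among nonincreasing weights satisfying (1.2).

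For square integrable orbits, the convergence in mean in Theorem 3.2 also follows by applying [20] in $L^2(\Omega;H)$. The main contribution is the almost sure convergence with its exact thresholds, which to our knowledge is new.

Several ingredients have precedents. The comparison with Browder's implicit path follows Shioji and Takahashi [17]. The condition $\beta_n\log n\to0$ is familiar in stochastic approximation [6]. The link between synchronization and stationary orbits determined by the past is known in random dynamics [11]. Our counterexamples are in the spirit of the failure of moving ergodic averages [1].

## 2. PRELIMINARIES

We use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and two facts from [4]. Compositions and convex combinations of averaged mappings are averaged. An $L$-Lipschitz gradient of a convex function on $H$ is $1/L$-ism; this is the form in which the Lipschitz condition enters [15, Lemma 2.9].

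**Definition 2.1** (Blum and Oettli [7]). A bifunction $\phi$ satisfies *Condition A* if, for all $x,y,z\in C$:

- $\phi(x,x)=0$ and $\phi(x,y)+\phi(y,x)\le0$;
- $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([7, 9]). *Under Condition A, for $r>0$ and $x\in H$ exactly one point $z=Q_rx\in C$ satisfies $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ satisfies (1.1) on $H$ with $c=1$.*

**Lemma 2.3.** *Let $\phi$ satisfy Condition A, let $B$ be $\nu$-ism, and put $J^r=Q_r(I-rB)$. Then $\operatorname{Fix}(J^r)=EP(\phi,B)$. The mapping $J^r$ is nonexpansive for $r\le2\nu$ and averaged for $r<2\nu$. For $r,r'>0$,*

$$\|J^{r'}x-J^rx\|\le|1-r'/r|\,\|x-J^rx\|.$$

*If $g$ is convex and $\nabla g$ is $1/L$-ism, the same holds for $G^\lambda=P_C(I-\lambda\nabla g)$, with $\nu=1/L$ and fixed point set $U$.*

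*Proof.* The first assertions follow from Lemma 2.2 and

$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-r(2\nu-r)\|Bx-By\|^2.$$

For $z=J^rx$, the defining inequality gives $z=Q_{r'}\big(z+\frac{r'}r(x-z)-r'Bx\big)$. The estimate follows since $Q_{r'}$ is nonexpansive. For $G^\lambda$, take $\phi=0$ and $B=\nabla g$. ∎

**Lemma 2.4** (Browder [8]; see also [20]). *Let $T$ be a nonexpansive self-mapping of a closed convex subset $D$ of a Hilbert space, with $\operatorname{Fix}(T)\neq\emptyset$, and let $u\in D$. The solutions of $y^s=su+(1-s)Ty^s$ converge strongly to $P_{\operatorname{Fix}(T)}u$ as $s\downarrow0$.*

For a sequence $\{\gamma_n\}$ satisfying (1.2), put

$$\pi_{n,j}=\prod_{i=j+1}^n(1-\gamma_i),\qquad c_{n,j}=\gamma_j\pi_{n,j},\qquad A_n(t_j)=\sum_{j=1}^nc_{n,j}t_j.$$

Then $\pi_{n,j}\to0$ for fixed $j$, and $\sum_jc_{n,j}=1-\pi_{n,0}$. Hence $A_n$ preserves limits. By induction,

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n\ \ (n\ge1)\quad\Longrightarrow\quad a_{n+1}\le\pi_{n,0}a_1+A_n(t_j).\tag{2.1}$$

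**Lemma 2.5.**

(i) *There are constants $\tau_n\to0$ such that $|A_n(t_j-t_{j+1})|\le\tau_n\sup_j|t_j|$ for every bounded real sequence $\{t_j\}$.*

(ii) *Let $\{\gamma_n\}$ be nonincreasing with $M=\sup_nn\gamma_n<\infty$. If $\frac1n\sum_{j\le n}t_j\to t\in\mathbb R$, then $A_n(t_j)\to t$.*

(iii) *Let $\gamma_n\log n\to0$. Let $\eta_j$ be uniformly bounded random variables of mean zero. Suppose that, for some $m$, the $\eta_j$ with $j$ in any one residue class modulo $m$ are independent. Then $\limsup_nA_n(\eta_j)\le0$ almost surely.*

*Proof.* For $j<n$,

$$c_{n,j+1}-c_{n,j}=(\gamma_{j+1}-\gamma_j)\pi_{n,j+1}+\gamma_jc_{n,j+1}.\tag{2.2}$$

(i) Summation by parts gives the bound with $\tau_n=c_{n,1}+c_{n,n}+\sum_{j<n}|c_{n,j+1}-c_{n,j}|$. Clearly $c_{n,1}+c_{n,n}\to0$. The first term of (2.2) contributes $o(1)$ by dominated convergence. The second contributes $o(1)$ because $A_n$ preserves limits.

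(ii) We may assume $t=0$. Put $\bar t_j=\frac1j\sum_{i\le j}t_i$, $c_{n,n+1}=0$ and $d_{n,j}=j(c_{n,j}-c_{n,j+1})$. Then $A_n(t_j)=\sum_{j\le n}d_{n,j}\bar t_j$ and $\sum_jd_{n,j}\le1$. By (2.2), $d_{n,j}\ge-Mc_{n,j+1}$, so $\sum_j|d_{n,j}|\le1+2M$. Since $\bar t_j\to0$ and $d_{n,j}\to0$ for fixed $j$, the assertion follows.

(iii) Let $|\eta_j|\le M$. Fix $\varepsilon>0$, an index $l$ and a residue class $\mathcal R$. Put $\bar\gamma_l=\sup_{j\ge l}\gamma_j$ and $\tau=2\varepsilon/(M^2\bar\gamma_l)$. Hoeffding's bound $\mathbb Ee^{t\eta_j}\le e^{t^2M^2/2}$ [13] shows that

$$\exp\Big(\tau\sum_{l\le j\le n,\ j\in\mathcal R}\gamma_j(\eta_j-\varepsilon)\Big),\qquad n\ge l,$$

is a supermartingale with mean at most $1$. By the maximal inequality, the sum ever reaches $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/(M^2\bar\gamma_l))$. These bounds are summable in $l$, since $\bar\gamma_l\log l\to0$. So almost surely there is $l_0$ with

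$$\sum_{j=l}^n\gamma_j(\eta_j-\varepsilon)\le m\varepsilon\qquad(n\ge l\ge l_0).$$

Since $\pi_{n,j}$ is nondecreasing in $j$ and $\pi_{n,n}=1$, the sum $\sum_{j=l_0}^nc_{n,j}(\eta_j-\varepsilon)$ is a convex combination of these sums. The terms with $j<l_0$ tend to zero. Thus $\limsup_nA_n(\eta_j)\le(m+1)\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. ∎

## 3. MAIN RESULTS

We work under the following assumptions. Random variables with values in $H$ are strongly measurable, and relations between them hold almost surely.

**(B1)** $\theta$ is an invertible, ergodic, measure preserving transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. For an object $X$ depending on $\omega$, we write $X_n$ for its value at $\theta^n\omega$, $n\in\mathbb Z$.

**(B2)** The data $\phi,B,g,S$ depend on $\omega$. For each $\omega$, $\phi$ satisfies Condition A, $B:C\to H$ is $\nu$-ism, $g$ is convex and differentiable with $\nabla g$ being $1/L$-ism on $C$, and $S:C\to C$ is nonexpansive.

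**(B3)** $\alpha\in[0,1)$, $r\in(0,2\nu]$ and $\lambda\in(0,2/L]$ are random variables.

**(B4)** For fixed $x\in C$ and $t>0$, the points $J^tx$, $G^tx$ and $Sx$ are random variables.

**(B5)** $f:C\to C$ is a deterministic $k$-contraction, and $\{\beta_n\}$ is a deterministic sequence satisfying (1.2).

We call the data *i.i.d.* if $\theta$ is the shift of a two-sided sequence $\omega=(\xi_n)$ of independent, identically distributed coordinates, and the objects in (B2) and (B3) depend only on $\xi_0$.

From a deterministic point $x_1\in C$, we run (1.3) with the data of time $n$:

$$\begin{cases}\phi_n(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle+\langle y-z_n,B_nx_n\rangle\ge0\quad(y\in C),\\ w_n=\alpha_nx_n+(1-\alpha_n)P_C(z_n-\lambda_n\nabla g_n(z_n)),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)S_nw_n.\end{cases}\tag{3.1}$$

Put $J=J^r$, $G=G^\lambda$, $W=\alpha I+(1-\alpha)GJ$ and $T=SW$. These are random nonexpansive self-mappings of $C$, and

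$$z_n=J_nx_n,\qquad w_n=W_nx_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)T_nx_n.$$

They send random variables to random variables, by (B4) and their continuity in the point and the step size. The mapping $T$ is averaged if $S$ is averaged, $r<2\nu$ and $\lambda<2/L$.

A random variable $X:\Omega\to C$ is a *stationary solution* if $X_1=TX$. Its orbit then satisfies $X_{n+1}=T_nX_n$ for all $n$. Let $\Gamma$ be the set of integrable stationary solutions. Our last assumption is

**(B6)** $\Gamma\ne\emptyset$.

The common solutions form the set

$$\Sigma=\{x\in C:\ x\in U\cap EP(\phi,B)\cap\operatorname{Fix}(S)\text{ almost surely}\},$$

and as constant random variables they belong to $\Gamma$. We write $\mathbf TX=T_{-1}X_{-1}$, so that the stationary solutions are the fixed points of $\mathbf T$.

**Lemma 3.1.** *Assume (B1)–(B5).*

(i) *If $X,X'\in\Gamma$, then $\|X-X'\|$ is almost surely constant.*

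(ii) *If $\sup_n\mathbb E\|x_n\|^2<\infty$, then (B6) holds. In particular, it holds when $C$ is bounded.*

*Proof.* (i) The variable $d=\|X-X'\|$ satisfies $d_1\le d$, and $d_1$ has the same law as $d$. Hence $d_1=d$, and ergodicity applies.

(ii) The variables $X^n=x_n\circ\theta^{-n}$ are bounded in $L^2$ and satisfy $X^{n+1}=\beta_nf(X^n_{-1})+(1-\beta_n)\mathbf TX^n$. So $\mathbf TX^n\in L^2$ for large $n$, and $\|X^{n+1}-\mathbf TX^n\|_{L^2}\to0$. Thus $\mathbf T$ is a nonexpansive self-mapping of $L^2(\Omega;C)$. It does not increase the continuous, strongly convex function $X\mapsto\limsup_n\|X^n-X\|_{L^2}^2$, so it fixes the unique minimizer of this function on $L^2(\Omega;C)$. ∎

**Theorem 3.2.** *Assume (B1)–(B6). Exactly one $q\in\Gamma$ satisfies*

$$\mathbb E\langle q_1-f(q),\,X_1-q_1\rangle\ge0\qquad\text{for all }X\in\Gamma.\tag{3.2}$$

*The iterates (3.1) have the following properties.*

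(a) *$\mathbb E\|x_n-q_n\|\to0$.*

(b) *If $\{\beta_n\}$ is nonincreasing and $\sup_nn\beta_n<\infty$, then $\|x_n-q_n\|\to0$ almost surely.*

(c) *Let the data be i.i.d. and $\beta_n\log n\to0$. If $C$ is compact, or if $C$ is bounded and $T$ is almost surely averaged, then $\|x_n-q_n\|\to0$ almost surely.*

*The same conclusions hold for $\|z_n-J_nq_n\|$ and $\|w_n-W_nq_n\|$.*

*Proof.* The last two quantities are at most $\|x_n-q_n\|$, so we consider only $x_n$. The expectation in (3.2) is finite by Lemma 3.1(i). If $q$ and $q'$ both satisfy (3.2), adding the two inequalities gives $d^2\le kd^2$ for the constant $d=\|q-q'\|$. This proves uniqueness.

Fix $p\in\Gamma$, put $\kappa=1-k$, and form the averages $A_n$ with $\gamma_n=\kappa\beta_n$.

**Step 1. A pathwise estimate for a bounded auxiliary iteration.**

Let $F$ be a random $k$-contraction of $C$, and let $\rho>0$ be a constant with $\|Fp-p_1\|\le\kappa\rho$. Within this step, $x_n$ denotes a sequence of $C$-valued random variables with

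$$x_{n+1}=\beta_nF_nx_n+(1-\beta_n)V_nx_n,\qquad\|x_1-p_1\|\le\rho.$$

The $V_n$ are random nonexpansive self-mappings of $C$, not necessarily stationary. We assume that there are constants $\delta_n\to0$ such that, for each $X\in\Gamma$, almost surely

$$\|V_nx-T_nx\|\le2\delta_n\|x-X_n\|\qquad(x\in C).\tag{3.3}$$

In particular, $V_nX_n=X_{n+1}$. The present theorem needs only $V_n=T_n$; the general case serves Theorem 3.3.

Let $\mathbf C$ be the set of $C$-valued random variables $X$ with $X-p\in L^2(\Omega;H)$. After translation by $-p$, it is a closed convex subset of that Hilbert space. The mapping $\mathbf T$ is nonexpansive on $\mathbf C$, and its fixed point set is $\Gamma$ by Lemma 3.1(i). The mapping $\mathbf FX=F_{-1}X_{-1}$ is a $k$-contraction of $\mathbf C$. Both preserve the closed convex set $\mathbf D=\{X\in\mathbf C:\|X-p\|\le\rho\text{ almost surely}\}$.

Within this step, let $q$ be the fixed point of $P_\Gamma\mathbf F$, and put $u=\mathbf Fq$. Then

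$$\mathbb E\langle q_1-Fq,\,X_1-q_1\rangle\ge0\qquad(X\in\Gamma).\tag{3.4}$$

We have $\|q-p\|_{L^2}\le k\|q-p\|_{L^2}+\kappa\rho$. Since $\|q-p\|$ is constant, $q\in\mathbf D$, and hence $u\in\mathbf D$.

For $s\in(0,1)$, let $y=y^s\in\mathbf D$ solve $y=su+(1-s)\mathbf Ty$, and put $h^s=\|y^s-q\|$. Lemma 2.4 gives

$$\mathbb Eh^s\to0\qquad(s\downarrow0).\tag{3.5}$$

By induction, $\|x_n-p_n\|\le\rho$. So $x_n,q_n,u_n,y_n$ all lie within $\rho$ of $p_n$.

Put $\Delta_n=\|x_n-q_n\|^2$ and $\Lambda_n=\|x_n-y_n\|^2$. Since $u_{n+1}=F_nq_n$,

$$x_{n+1}-q_{n+1}=\beta_n(F_nx_n-F_nq_n)+(1-\beta_n)(V_nx_n-V_nq_n)+\beta_n(u_{n+1}-q_{n+1}).$$

The first two terms together have norm at most $(1-\gamma_n)\sqrt{\Delta_n}$. Therefore

$$\Delta_{n+1}\le(1-\gamma_n)\Delta_n+2\beta_n\langle u_{n+1}-q_{n+1},\,x_{n+1}-q_{n+1}\rangle.\tag{3.6}$$

To bound the inner product, put $t=s/(1-s)$ and note that $T_ny_n=y_{n+1}-t(u_{n+1}-y_{n+1})$. Also $\|x_{n+1}-T_nx_n\|\le2\rho(\beta_n+\delta_n)$. Hence there are constants $\varepsilon_n\to0$ with

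$$\Lambda_{n+1}+2t\langle u_{n+1}-y_{n+1},\,x_{n+1}-y_{n+1}\rangle\le\|x_{n+1}-T_ny_n\|^2\le\Lambda_n+\varepsilon_n.\tag{3.7}$$

The inner products in (3.6) and (3.7) differ by at most $4\rho h^s_{n+1}$. Thus

$$\Delta_{n+1}\le(1-\gamma_n)\Delta_n+\frac{\gamma_n}\kappa\Big(\frac{\Lambda_n-\Lambda_{n+1}+\varepsilon_n}t+8\rho h^s_{n+1}\Big).$$

Since $0\le\Lambda_n\le4\rho^2$, (2.1) and Lemma 2.5(i) give

$$\|x_{n+1}-q_{n+1}\|^2\le\frac{8\rho}\kappa A_n(h^s_{j+1})+\sigma_n(s),\tag{3.8}$$

where $\sigma_n(s)$ is deterministic and tends to zero for each fixed $s$.

Taking expectations and using (3.5), we get $\mathbb E\|x_n-q_n\|^2\to0$. Under the hypothesis of (b), Birkhoff's ergodic theorem and Lemma 2.5(ii) give $A_n(h^s_{j+1})\to\mathbb Eh^s$ almost surely. Letting $s\downarrow0$ along a sequence, we then get $\|x_n-q_n\|\to0$ almost surely.

**Step 2. Existence of $q$, and proof of (a) and (b).**

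We return to the iterates (3.1). The variable $\zeta=\|f(p)-p_1\|$ is integrable. For $R\in\mathbb N$, let $F^R=f$ on $\{\zeta\le R\}$, and let $F^R$ be the constant mapping with value $p_1$ elsewhere. Apply Step 1 to $F^R$, with $\rho=R/\kappa$, $V_n=T_n$ and starting point $p_1$. Denote the resulting objects by $x_n^R$ and $q^R$.

With $\eta^R=\kappa^{-1}\zeta\,\mathbf 1_{\{\zeta>R\}}$, we have

$$\|f(x)-F^Rx\|\le\eta^R\qquad\text{whenever }\|x-p\|\le R/\kappa.\tag{3.9}$$

Hence $\|x_{n+1}-x^R_{n+1}\|\le(1-\gamma_n)\|x_n-x_n^R\|+\beta_n\eta_n^R$. By (2.1),

$$\|x_{n+1}-x^R_{n+1}\|\le\pi_{n,0}\|x_1-p_1\|+\kappa^{-1}A_n(\eta_j^R).$$

Put $\varepsilon(R)=\kappa^{-1}\mathbb E\eta^R$, which tends to zero as $R\to\infty$. Together with Step 1, the last estimate gives

$$\limsup_n\mathbb E\|x_n-q_n^R\|\le\varepsilon(R).\tag{3.10}$$

Under the hypothesis of (b), Birkhoff's theorem and Lemma 2.5(ii) also give $\limsup_n\|x_n-q_n^R\|\le\varepsilon(R)$ almost surely.

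By (3.10) and Lemma 3.1(i), $\|q^R-q^{R'}\|\le\varepsilon(R)+\varepsilon(R')$ almost surely. So there is $q\in\Gamma$ with $\|q^R-q\|\le\varepsilon(R)$, and (a) and (b) hold for this $q$.

Finally, consider (3.4) for $F^R$ and $q^R$. Its first factor converges in $L^1$ to $q_1-f(q)$ by (3.9), and its second factor converges in $L^\infty$ to $X_1-q_1$. This proves (3.2).

**Step 3. Synchronization on the support of $q$.**

Let the data be i.i.d. By (a), $x_n\circ\theta^{-n}\to q$ in $L^1$. Thus $q$ is a function of $(\xi_j)_{j<0}$ and is independent of $(\xi_j)_{j\ge0}$.

Let $\mu$ be the law of $q$ and let $K$ be its support, a closed separable set. Since $Tq=q_1\in K$, Fubini's theorem shows that almost surely $Ta\in K$ for $\mu$-almost every $a$. By continuity, $T(K)\subset K$ almost surely.

Put $\Phi^m=T_{m-1}\cdots T_0$, with $\Phi^0=I$, so that $q_m=\Phi^mq$. We claim that in both cases of (c),

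$$\mathbb E\operatorname{diam}\Phi^m(K)\to0.\tag{3.11}$$

*Case 1: $C$ is compact.* Independence, stationarity and martingale convergence give

$$\iint\mathbb E\|\Phi^ma-\Phi^mb\|^2\,d\mu(a)\,d\mu(b)=2\,\mathbb E\big\|q-\mathbb E[q\mid\xi_{-m},\dots,\xi_{-1}]\big\|^2\to0.$$

The monotone limit $\lim_m\mathbb E\|\Phi^ma-\Phi^mb\|$ is Lipschitz in $(a,b)$ and vanishes $\mu\otimes\mu$-almost everywhere. So it vanishes on $K\times K$. A finite $\varepsilon$-net of $K$ now gives $\limsup_m\mathbb E\operatorname{diam}\Phi^m(K)\le2\varepsilon$, which proves (3.11).

*Case 2: $C$ is bounded and $T$ is almost surely averaged.* The variance of a finite list $a_1,\dots,a_l$ with mean $\bar a$ is $\frac1l\sum_i\|a_i-\bar a\|^2$. Let $\mathcal V<\infty$ be the supremum of the variances of finite lists in $K$.

Fix $\delta>0$. Choose a list $a_1,\dots,a_l$ in $K$ with variance greater than $\mathcal V-\delta^2/8$. Choose $\varepsilon>0$ with

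$$(\sqrt{\mathcal V}+2\varepsilon)^2<\mathcal V+\delta^2/8.\tag{3.12}$$

By ergodicity, $\{q_j\}_{j\ge0}$ almost surely enters the open $\varepsilon$-ball about each $a_i$. Hence, for some $N\ge1$ and $c>0$, the following event $E$ has positive probability: the set $\{q_0,\dots,q_N\}$ meets all these balls, and $T_0,\dots,T_{N-1}$ satisfy (1.1) on $K$ with constant $c$.

For almost every $\omega$, we have $\theta^t\omega\in E$ for infinitely many $t\ge0$, and $q_j\in K$ and $T_j(K)\subset K$ for all $j$. Fix such an $\omega$, and suppose that $\operatorname{diam}\Phi^m(K)>2\delta$ for all $m$.

Choose an integer $M>N(\operatorname{diam}K)^2/(c\varepsilon^2)$. Choose $m$ so that $[0,m]$ contains $M$ disjoint windows $[t,t+N]$ with $\theta^t\omega\in E$. There is $b\in K$ with $\|\Phi^mb-q_m\|>\delta$. The vectors $v_j=\Phi^jb-q_j$ have nonincreasing norms, so $\|v_j\|>\delta$ for $j\le m$.

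In one of the windows, $\|v_t\|^2-\|v_{t+N}\|^2\le(\operatorname{diam}K)^2/M$. For $j$ in that window, (1.1) gives

$$\|v_j-v_t\|^2\le N\sum_{i=t}^{t+N-1}\|v_{i+1}-v_i\|^2\le\frac Nc\big(\|v_t\|^2-\|v_{t+N}\|^2\big)<\varepsilon^2.$$

For each $i$, choose $j$ in the window with $\|q_j-a_i\|<\varepsilon$. Then $a_i'=\Phi^jb$ lies in $K$ and within $2\varepsilon$ of $a_i+v_t$.

The list $a_1,\dots,a_l,a_1+v_t,\dots,a_l+v_t$ has the original variance plus $\|v_t\|^2/4$, which exceeds $\mathcal V+\delta^2/8$. The list $a_1,\dots,a_l,a_1',\dots,a_l'$ has variance at most $\mathcal V$. The square roots of these two variances differ by at most $2\varepsilon$, contradicting (3.12).

So the nonincreasing sequence $\operatorname{diam}\Phi^m(K)$ almost surely has limit at most $2\delta$. Since $\delta$ is arbitrary, bounded convergence gives (3.11).

**Step 4. Proof of (c).**

As $C$ is bounded, Step 1 applies directly to (3.1), with $F=f$ and $\rho$ large. By uniqueness in (3.2), it produces the same $q$. From here on we use only (3.5), (3.8), (3.11), the i.i.d. property, the condition $\beta_n\log n\to0$, and the boundedness of $q$ and $y^s$.

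Fix $s$ and $a\in K$, and let $M$ be a constant bound for $\|y^s-a\|$. For $m\ge1$, put

$$\hat q=T_{-1}\cdots T_{-m}a,\qquad d=\operatorname{diam}\,(T_{-1}\cdots T_{-m})(K).$$

Then $\|q-\hat q\|\le d$, and $\mathbb Ed\to0$ as $m\to\infty$ by (3.11).

Let $\hat y$ be the $m$-th iterate, starting at the constant $a$, of the mapping $X\mapsto sf(\hat q_{-1})+(1-s)\mathbf TX$. Comparison with $y^s=sf(q_{-1})+(1-s)\mathbf Ty^s$ gives

$$\|y^s-\hat y\|\le e:=(1-s)^mM+s\sum_{j=1}^m(1-s)^{j-1}d_{-j}.$$

The variable $\hat h=\|\hat y-\hat q\|+d+e$ depends only on $\xi_{-2m},\dots,\xi_{-1}$ and satisfies

$$h^s\le\hat h\le h^s+2(d+e).$$

It is therefore bounded, and $\mathbb E\hat h\to\mathbb Eh^s$ as $m\to\infty$.

Lemma 2.5(iii), with modulus $2m$, applies to $\hat h_{j+1}-\mathbb E\hat h$. Hence $\limsup_nA_n(h^s_{j+1})\le\mathbb E\hat h$ almost surely. Let $m\to\infty$, insert the result in (3.8), and let $s\downarrow0$ along a sequence. By (3.5), this proves (c). ∎

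For consistent problems with directed mappings the limit is a single point. In this case $C$ may be unbounded, and the parameters need only be asymptotically stationary.

**Theorem 3.3.** *Assume (B1)–(B5) and $\Sigma\ne\emptyset$. Suppose that almost surely $S$ is directed and $r<2\nu$. Suppose also that $\lambda<2/L$ almost surely, or that $\Omega$ is a single point. In (3.1), replace $\alpha_n,r_n,\lambda_n$ by any random variables $\alpha_n'\in[0,1]$, $r_n'\in(0,2\nu]$, $\lambda_n'\in(0,2/L]$ such that*

$$|\alpha_n'-\alpha_n|+|r_n'/r_n-1|+|\lambda_n'/\lambda_n-1|\le\delta_n$$

*for constants $\delta_n\to0$. Then $\Gamma=\Sigma$, and $x_n,z_n,w_n$ converge in mean square to the point $q=P_\Sigma f(q)$. They converge strongly almost surely in each of these cases:*

(i) *$\{\beta_n\}$ is nonincreasing and $\sup_nn\beta_n<\infty$;*

(ii) *the data are i.i.d. and $\beta_n\log n\to0$.*

*Proof.* Let $p\in\Sigma$ and $X\in\Gamma$. We have

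$$\|X_1-p\|\le\|WX-p\|\le\alpha\|X-p\|+(1-\alpha)\|GJX-p\|,$$

$$\|GJX-p\|\le\|JX-p\|\le\|X-p\|.$$

By Lemma 3.1(i) and $\alpha<1$, all these inequalities are equalities. Since $J$ is averaged and $S$ is directed, $JX=X$ and $X_1=SWX=WX$.

If $\lambda<2/L$, then $G$ is averaged, so $GX=X$. If $\Omega$ is a point, then $WX=X_1=X$, which again gives $GX=X$. In both cases $X$ is fixed by $J$, $G$ and $S$, and $X_1=X$. By ergodicity, $X$ is a constant in $\Sigma$. Thus $\Gamma=\Sigma$, and (3.2) reads $q=P_\Sigma f(q)$.

Let $V_n$ be the mapping $T_n$ formed with the primed parameters. Each mapping $R$ among $J_n$, $G_n$ and $G_nJ_n$ is nonexpansive and fixes $p$, so $\|x-Rx\|\le2\|x-p\|$. Changing one parameter at a time and using Lemma 2.3, we obtain $\|V_nx-T_nx\|\le2\delta_n\|x-p\|$. This is (3.3).

Step 1 of the preceding proof, with $F=f$ and $\rho$ large, now gives mean square convergence of $x_n$ and case (i). In case (ii), $K=\{q\}$, so (3.11) holds trivially and Step 4 applies. Finally, $\|z_n-q\|$ and $\|w_n-q\|$ are at most $\|x_n-q\|$. ∎

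**Remark 3.4.** Theorem 1.1 follows from Theorem 3.3 by taking $\Omega$ to be a point, $\alpha=0$, $\lambda=2/L$, and $r$ equal to the limit of the resolvent parameters. Its hypotheses on $\alpha_n,r_n,\lambda_n$ are used only for the ranges and limits of these sequences.

For i.i.d. data in Theorem 3.2, the first paragraph of Step 3 shows that $q$ is independent of $T$. So the law of $q$ is an invariant measure of the Markov chain $x\mapsto Tx$, that is, a solution in the sense of [12]. By (a), the laws of $x_n$ converge to it in the Wasserstein distance of order one.

We now show that the conditions for almost sure convergence cannot be relaxed.

**Theorem 3.5.** *Let $\{\beta_n\}$ be nonincreasing and satisfy (1.2). If $\sup_nn\beta_n=\infty$, then $\limsup_n\|x_n-q_n\|>0$ almost surely for some problem of each of the following kinds, all satisfying (B1)–(B6):*

(i) *$C=[0,1]$, $T=S$ is a metric projection, and $\Sigma\ne\emptyset$;*

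(ii) *$C=\ell^2$, $T=S$ is a metric projection, and the data are i.i.d.;*

(iii) *$C$ is the closed unit ball of $\ell^2$, and the data are i.i.d.*

*If $\limsup_n\beta_n\log n>0$, the same failure occurs for a problem of kind (i) with i.i.d. data.*

*Proof.* In all examples $\phi=0$, $B=0$, $g=0$, $\alpha=0$ and $\nu=L=r=\lambda=1$. Thus $T=S$.

**Step 1. A sequence of random symbols.**

Suppose that $\sup_nn\beta_n=\infty$, and put $\varepsilon_i=2^{-i-2}$ for $i\ge1$. Choose $n_1<n_2<\cdots$ so that, with $l_i=\lceil1/\beta_{n_i}\rceil$, the interval $(n_i/2,n_i]$ contains at least $2i/\varepsilon_i^2$ disjoint blocks of $2l_i$ consecutive integers. The sequence $\{l_i\}$ is nondecreasing.

Let the $\xi_n$ be independent, with

$$\mathbb P(\xi_n=(i,-))=\varepsilon_i/l_i,\qquad\mathbb P(\xi_n=(i,+))=\varepsilon_i^2/l_i.$$

These symbols have *level* $i$. The remaining probability goes to a neutral symbol of level $0$. The probability of a level at least $i$ is at most $4\varepsilon_i/l_i$.

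Call a block of length $2l_i$ *good* if it contains exactly one symbol of level at least $i$, and this symbol is $(i,+)$ and lies in the first half. For $i\ge2$, a block is good with probability at least $\varepsilon_i^2(1-8\varepsilon_i)\ge\varepsilon_i^2/2$. So the probability that none of the chosen blocks is good is at most $e^{-i}$.

By the Borel–Cantelli lemma, almost surely for every large $i$ there is $t>n_i/2$ with $t+l_i\le n_i$ and

$$\xi_t=(i,+),\qquad\xi_j\text{ has level}<i\ \ (t<j<t+l_i),\qquad\prod_{j=t}^{t+l_i-1}(1-\beta_j)\le e^{-1}.\tag{3.13}$$

The last inequality holds because $\beta_j\ge1/l_i$ for $j\le n_i$.

**Step 2. Example (i).**

Let $f\equiv1$. Put $S_n=I$ if $\xi_j=(i,+)$ for some $i$ and some $j\in(n-l_i,n]$, and put $S_n=0$ otherwise. Since $\mathbb P(S=I)\le\sum_i\varepsilon_i^2<1$, we have $\Sigma=\{0\}$, and $q=0$ by Theorem 3.3. For $t$ as in (3.13), $x_{t+l_i}\ge1-e^{-1}$.

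**Step 3. Example (ii).**

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $f\equiv0$. The symbols $(i,+)$ and $(i,-)$ act as the projections onto the hyperplanes $\langle x,e_i\rangle=1$ and $\langle x,e_i\rangle=0$, respectively. The neutral symbol acts as $I$.

Let $p$ be the sum of those $e_i$, $i\geq1$, for which the last symbol of level $i$ before time $0$ is $(i,+)$. Then $\mathbb E\|p\|^2\le\sum_i\varepsilon_i$ and $p\in\Gamma$. For $t$ as in (3.13), $\langle q_{t+l_i},e_i\rangle=1$, whereas $\langle x_{t+l_i},e_i\rangle\le e^{-1}$.

**Step 4. Example (iii).**

Let $f\equiv e_0$ and $x_1=e_0$. Write $\Pi_i$ for the orthogonal projection onto the span of $e_0,\dots,e_i$. The neutral symbol acts as $I$, and the other symbols act by

$$S^{(i,+)}x=\|\Pi_ix\|e_i+(I-\Pi_i)x,\qquad S^{(i,-)}x=\|\Pi_ix\|e_0+(I-\Pi_i)x.$$

These mappings are nonexpansive and preserve norms. Hence $\langle Sx,Sy\rangle\ge\langle x,y\rangle$.

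Let $v_1=e_0$ and $v_{n+1}=S_nv_n$. Each $v_n$ is a basis vector, and for $i\ge1$,

$$\mathbb P(v_{n+1}=e_i)\le\varepsilon_i^2/l_i+(1-\varepsilon_i/l_i)\,\mathbb P(v_n=e_i).$$

By induction, $\mathbb P(v_n=e_i)\le\varepsilon_i$, so $\mathbb P(v_n=e_0)\ge3/4$. Therefore

$$\mathbb E\langle x_{n+1},v_{n+1}\rangle\ge\tfrac34\beta_n+(1-\beta_n)\mathbb E\langle x_n,v_n\rangle,$$

and $\mathbb E\|x_n\|\ge3/4$ for all $n$. Since $0\in\Gamma$, the norm $\|q\|$ is constant. Theorem 3.2(a) then gives $\|q_n\|\ge3/4$ almost surely.

Take $t$ as in (3.13), and put $\rho_m=\prod_{j=t}^{m-1}(1-\beta_j)$ for $t<m\le t+l_i$. We have $\Pi_{i-1}S_tx_t=0$. Mappings of level below $i$ preserve both $\|\Pi_{i-1}x\|$ and $(I-\Pi_{i-1})x$. By induction,

$$\|\Pi_{i-1}x_m\|\le1-\rho_m,\qquad\|(I-\Pi_{i-1})x_m\|\le\rho_m.$$

For large $i$ we have $\beta_t\le1/2$, so (3.13) yields an $m$ with $\rho_m\in[1/3,2/3]$. For this $m$, $\|x_m\|\le\sqrt5/3<3/4$. Thus $\limsup_n\|x_n-q_n\|>0$ almost surely.

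**Step 5. The logarithmic threshold.**

Suppose that $\limsup_n\beta_n\log n>0$. Let $C=[0,1]$ and $f\equiv1$, and let the $S_n$ be independent and equal to $I$ or $0$ with probability $1/2$ each. Then $q=0$.

For $n\ge4$, put $l=\lfloor\frac12\log_2n\rfloor$. The probability that $(n/2,n]$ contains no run of $l$ identity mappings is at most $\exp(-n^{-1/2}\lfloor n/(2l)\rfloor)$. This is summable in $n$, so almost surely such a run exists for all large $n$. The iterate following the run is at least $1-e^{-l\beta_n}$. Hence $\limsup_nx_n>0$ almost surely. ∎

Metric projections are averaged and directed. Theorems 3.2, 3.3 and 3.5 therefore give the exact conditions.

**Corollary 3.6.** *Let $\{\beta_n\}$ be nonincreasing and satisfy (1.2), and consider problems satisfying (B1)–(B6). Then $\|x_n-q_n\|\to0$ almost surely for every problem in a class below if and only if the corresponding condition holds.*

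| Class of problems | Condition |
|---|---|
| All problems | $\sup_nn\beta_n<\infty$ |
| $C$ bounded, $T$ averaged | $\sup_nn\beta_n<\infty$ |
| I.i.d. data, $T$ averaged | $\sup_nn\beta_n<\infty$ |
| I.i.d. data, $C$ bounded | $\sup_nn\beta_n<\infty$ |
| Problems of Theorem 3.3 | $\sup_nn\beta_n<\infty$ |
| I.i.d. data, $C$ bounded, $T$ averaged | $\beta_n\log n\to0$ |
| I.i.d. data, $C$ compact | $\beta_n\log n\to0$ |
| Problems of Theorem 3.3 with i.i.d. data | $\beta_n\log n\to0$ |

## 4. CONCLUSION

The viscosity method of [15] does not require its three problems to stay fixed or to have a common solution. For stationary ergodic data admitting an integrable stationary solution, it approaches in mean the orbit determined by (3.2). Under the hypotheses of Theorem 3.3, this orbit is the common solution $q=P_\Sigma f(q)$. Among nonincreasing weights satisfying (1.2), Corollary 3.6 determines exactly when the convergence is almost sure throughout each listed class. We have not characterized the nonmonotone weights with this property.
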